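# Testing for Finitely Many Treatment Effect Types in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a test finds treatment effect heterogeneity that the covariates do not explain, could one omitted covariate with a few values explain it? We study this question in regression discontinuity designs. If the complier densities of a scalar outcome are smooth relative to their height, every sufficiently small departure from a constant effect is exactly observationally equivalent to a model with three effect values. With $p$ outcomes and smoothness $s$, the number of values that always suffices is $p+2+\lfloor p/s\rfloor$, and it cannot be lowered. A binary omitted covariate remains testable. For a scalar outcome with $s>1$, in a sharp design that is Lipschitz in the running variable, the smallest heterogeneity at which it can be rejected has exact order $(\log n/n)^{2/(6s+3)}$. A test based on characteristic functions attains this rate.

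## 1 Introduction

Tests for unobserved treatment effect heterogeneity serve as diagnostics for a list of covariates. A rejection shows that something is missing from the list, but not how much. The missing factor might be a binary trait, in which case one more survey question would allow exact targeting. It might also be a continuous ability that no finite classification captures. Can the data tell these cases apart?

Existing procedures do not address this question. Song and Zhao (2026) test, in a regression discontinuity (RD) design, whether the effect takes a single value given the covariates. They evaluate power against mixtures of two and three latent groups. We take such mixtures as the null hypothesis and ask when it can be rejected.

For small heterogeneity, the answer stops at two groups. The key observation concerns the gaps between effect values. With two values, the potential outcomes agree modulo the gap after a shift, and this leaves a trace in their characteristic functions. With three values, the two gaps can have an irrational ratio, and the trace disappears. Three types can then reproduce any small smooth change in the outcome distribution exactly, even if the true effects fill an interval.

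We make this precise in two ways. First, we find the exact number of types that explains all small heterogeneity. It is $p+2+\lfloor p/s\rfloor$ for $p$ outcomes whose densities have smoothness $s$. For smooth densities, each additional outcome therefore makes exactly one more type testable. Second, we find the detection boundary for the two-type null. With twice differentiable densities it is $(\log n/n)^{2/15}$, although the same alternatives can be distinguished from a constant effect down to the usual RD rate $n^{-1/3}$.

The remaining sections proceed as follows. Section 2 discusses related work, and Section 3 sets out the model and the hypothesis. Section 4 determines the number of types. Section 5 constructs the test and derives its detection boundary, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

The common-effect model has been tested in experiments (Heckman, Smith and Clements, 1997; Ding, Feller and Miratrix, 2016), with instruments (Hsu, Huang and Xu, 2023), and in RD designs (Song and Zhao, 2026). The December 2026 revision of the last paper restates its null as a conditional location shift. That restriction is the case $k=1$ of Proposition 1 below. A related literature bounds the distribution of effects from the two marginals (Fan and Park, 2010). We study the size of its support.

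Finite types are a standard device for modeling unobserved heterogeneity (Heckman and Singer, 1984). Recent work estimates effects within latent classes from auxiliary information (Lan, Kallus and Chou, 2026), or asks how many groups capture a given share of heterogeneity (Ohnishi and Li, 2026). Here there is no auxiliary information, and the types must explain all of the heterogeneity. Our impossibility result also differs from that of Kamat (2018), where null laws approximate the alternative near the cutoff. In our case the observed laws are identical.

Methodologically, the closest work lies in harmonic analysis. Meisters (1971) showed that a smooth, compactly supported function on the line with integral zero is a sum of two finite differences with suitable incommensurable steps. Laczkovich (1990) and Marks and Unger (2017) used averages over generic translations to construct equidecompositions and bounded flows. Lemma S.1 is a finite-smoothness version of these ideas, and we claim no novelty for its mechanism. To our knowledge, the exact count for probability couplings and the detection boundary are new.

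## 3 Testing Framework

### 3.1 Model

We observe $(Y,D,X,R)$. The outcome is $Y=Y_D\in\mathbb R^p$, the treatment $D$ is binary, $X$ is a covariate vector, and the running variable $R$ has cutoff zero. A latent variable $T\in\{\mathrm a,\mathrm c,\mathrm n\}$ labels always-takers, compliers and never-takers.

**Assumption A1 (Design)** The conditional density of $R$ given $X$ is positive near zero, and $D=\mathbf 1(T=\mathrm a)+\mathbf 1(T=\mathrm c)\mathbf 1(R\ge0)$.

**Assumption A2 (Continuity)** As $r\to0$, the law of $(Y_0,Y_1,T)$ given $X=x,R=r$ converges in total variation to a law under which compliers have probability $\pi(x)>0$.

These assumptions describe a continuity-based fuzzy design, as in Frandsen, Frölich and Melly (2012). Let $P_x^\pm$ be the one-sided limits of the law of $(Y,D)$. The complier outcome laws $F_{0,x}$ and $F_{1,x}$ are identified by

$$\pi(x)F_{1,x}=(P_x^+-P_x^-)(\cdot\times\{1\}),\qquad \pi(x)F_{0,x}=(P_x^--P_x^+)(\cdot\times\{0\}).$$

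### 3.2 Hypothesis of interest

For $k\ge1$, consider

$$\mathbb H_k:\quad \text{at the cutoff, given } X,\ \ Y_1-Y_0\text{ takes at most }k\text{ values.}$$

Equivalently, $Y_1-Y_0=\tau(X,G)$ for some $G\in\{1,\dots,k\}$. Thus $\mathbb H_k$ says that adding one $k$-valued covariate would restore the null of Song and Zhao (2026). We do not impose rank invariance. For a scalar outcome with positive complier densities, it would make the complier effect a continuous function of the rank, and so exclude any finite number of types above one.

Let $N(F_0,F_1)$ be the smallest number of values taken by $Y_1-Y_0$ over all couplings of $F_0$ and $F_1$. For laws with densities, $N(f_0,f_1)\le k$ exactly when there are vectors $t_j$ and functions $\nu_j\ge0$ with

$$\sum_{j=1}^k\nu_j(y)=f_0(y),\qquad \sum_{j=1}^k\nu_j(y-t_j)=f_1(y)\quad\text{a.e.}\tag{1}$$

**Proposition 1.** *Suppose Assumptions A1–A2 hold. The law of $(Y,D,X,R)$ is generated by some model satisfying A1–A2 and $\mathbb H_k$ if and only if $N(F_{0,x},F_{1,x})\le k$ for almost every $x$. That model can be chosen so that $Y_1-Y_0=\tau(X,G)$ for every unit and A2 holds for $(Y_0,Y_1,T,G)$.*

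The omitted variable $G$ is therefore balanced at the cutoff, as a predetermined covariate should be. Proposition 1 also lets us work within one covariate cell, so we now suppress $x$. Write $\varphi_d$ for the characteristic function of $F_d$.

**Proposition 2.** *If $N(F_0,F_1)\le p+1$, then there is $w\neq0$ such that $|\varphi_1(qw)|=|\varphi_0(qw)|$ for every integer $q$.*

Up to $p+1$ types thus restrict the characteristic functions, however small the heterogeneity is. The next section shows that one more type can remove every restriction.

## 4 The Number of Types

Fix $s>0$ and $K>1$. Put $\ell=\lfloor s\rfloor+1$ and $\Delta_tf(y)=f(y+t)-f(y)$.

**Assumption B1 (Smoothness)** Both $f_0$ and $f_1$ are positive and continuous and satisfy, for all $y$ and $|t|\le1$,

$$f(y+t)\le Kf(y),\qquad |\Delta_t^\ell f(y)|\le K|t|^sf(y).$$

**Assumption B2 (Size)** For some vector $\tau$, some coupling of $f_0$ and $f_1$ has $|Y_1-Y_0-\tau|\le b$ almost surely.

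Let $\mathcal A_s(b)$ denote the pairs satisfying both assumptions. Assumption B1 is Hölder–Zygmund smoothness measured relative to the height of the density. For suitable $K$ it covers logistic and Student densities, and it is preserved by mixing and by convolution with any law. It excludes Gaussian tails and bounded support. For $p=1$, Assumption B2 says that the quantile treatment effects lie in an interval of length $2b$.

Define

$$k^*=p+2+\lfloor p/s\rfloor .$$

**Theorem 1.** *There are $b_0>0$ and vectors $v_1,\dots,v_{k^*}$, depending only on $(p,s,K)$, with the following property. If $0<b\le b_0$ and $(f_0,f_1)\in\mathcal A_s(b)$, then (1) has a solution with $k=k^*$, $t_j=\tau+bv_j$ and $\nu_j\ge f_0/(2k^*)$.*

The types are not artificial outliers. Their effects differ by $O(b)$, and each type has substantial probability at every value of $Y_0$. Some bound on $b$ is needed, because (1) implies $N\ge\sup f_0/\sup f_1$.

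**Corollary 1.** *Suppose Assumptions A1–A2 hold and the complier densities belong to $\mathcal A_s(b_0)$ for almost every $x$. Then, for $k\ge k^*$, every level-$\alpha$ test of $\mathbb H_k$ rejects with probability at most $\alpha$ at every sample size.*

The corollary also applies, in the limit, to tests that are only pointwise asymptotically valid, since the observed law itself belongs to the null. The next theorem shows that the count is exact.

**Theorem 2.** *For every $p$, $s$, $K$ and $b>0$, some pair in $\mathcal A_s(b)$ has $N\ge k^*$. Hence*

$$\max_{(f_0,f_1)\in\mathcal A_s(b)}N(f_0,f_1)=p+2+\lfloor p/s\rfloor\qquad\text{for } 0<b\le b_0 .$$

For one outcome, the count is three when $s>1$, four when $1/2<s\le1$, five when $1/3<s\le1/2$, and so on.

**Remark 1.** Let $Y_0$ have independent logistic coordinates, and let $Y_1=Y_0+\tau+\xi$. Suppose $\xi$ is independent of $Y_0$, has a density, and satisfies $|\xi|\le b$. Then $|\varphi_1|<|\varphi_0|$ away from the origin. Proposition 2 and Theorem 1 with $s=p+1$ give $N=p+2$ for all small $b$. In particular, a small, uniformly distributed random effect on a scalar outcome is exactly mimicked by three types and never by two.

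## 5 Asymptotic Power

We now take $p=1$ and $s>1$, so that $k^*=3$. We use a sharp design without covariates, with $n$ independent observations and $R$ uniform on $[-1,1]$.

Let $\mathcal M_k$ contain the laws for which $N(F_0,F_1)\le k$ and the law of $Y$ given $R=r$ is 1-Lipschitz in $r$ on each side of zero. The Lipschitz condition refers to the total variation ($L^1$) norm. Let $P_{f_0,f_1}$ be the law under which $Y$ has density $f_D$ given $R$.

### 5.1 Test Statistics

Given $\lambda\ge1$ and $\kappa>0$, set $\delta=\lambda^{-s-1/2}$ and $h=\kappa\delta/8$. Define

$$\hat\varphi_d(w)=\frac{2}{nh}\sum_{i=1}^ne^{\mathrm iwY_i}\mathbf 1(D_i=d,\ |R_i|\le h),\qquad \hat J(w)=|\hat\varphi_1(w)|-|\hat\varphi_0(w)|.$$

The test rejects $\mathbb H_2$ when

$$\hat J(1)>2\pi/\lambda\qquad\text{and}\qquad\inf_{\lambda\le w\le2\lambda}\hat J(w)>\kappa\delta.\tag{2}$$

The first inequality rules out two effect values that are close together. The second rules out every wider gap, because such a gap equalizes the two moduli somewhere in $[\lambda,2\lambda]$. No treatment effect has to be estimated.

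### 5.2 Against the sequence of local alternatives

Fix $\alpha\in(0,1)$. Let $\beta_{n,k}(b)$ be the supremum of the rejection probability at $P_{f_0,f_1}$, taken over all tests of level $\alpha$ on $\mathcal M_k$ and all pairs in $\mathcal A_s(b)$. This is a power envelope. It equals $\alpha$ when no heterogeneity of size $b$ can be detected, even by a test designed for it.

**Theorem 3.** *Let $p=1$, $s>1$ and $b_n=(\log n/n)^{2/(6s+3)}$. There are constants $0<c<C$, depending only on $(s,K)$, such that:*

*(i) $\beta_{n,k}(b)=\alpha$ for all $n$, $k\ge3$ and $0<b\le b_0$;*

*(ii) $\beta_{n,2}(cb_n)\to\alpha$;*

*(iii) $\beta_{n,2}(Cb_n)\to1$, and this is attained by (2) with $\lambda\asymp1/b_n$ and a constant $\kappa$.*

The exponent has a simple source. Two types can match the alternative except in narrow frequency bands, and the null is free to choose where those bands lie. The residual has size $b^{s+1/2}$, and the freedom to move the bands produces the logarithm.

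The alternative constructed for (iii) has $|\varphi_1(1)|-|\varphi_0(1)|\asymp b$. The statistic $\hat J(1)$ with $h=n^{-1/3}$ therefore distinguishes it from a constant effect as soon as $b\gg n^{-1/3}$. For $n^{-1/3}\ll b\ll b_n$, the data show that a covariate is missing but cannot rule out that it is binary.

## 6 Conclusion

This paper determines how many latent types are needed to explain small treatment effect heterogeneity in RD designs. For a smooth scalar outcome, two types can be rejected only at a slow rate, and three cannot be rejected at all. Evidence for richer heterogeneity requires larger departures, additional outcomes, or restrictions on the joint law of the potential outcomes.

Three limitations remain. The constant $b_0$ is not explicit, and we report no finite-sample study. The detection boundary is proved only for a scalar outcome in a sharp design. Finally, the example behind Theorem 2 has polynomial tails, so for $s\le p$ fewer types may suffice under lighter tails.

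## 7 Appendix

### 7.1 Notations

Constants $C$ and $c$ may change between lines. They depend only on $(p,s,K)$ and on fixed auxiliary functions and radii. For $Q\subset\mathbb R^p$, put

$$\|u\|_{s,Q}=\sup_Q|u|+\sup_{y\in Q,\ 0<|t|\le1}|t|^{-s}|\Delta_t^\ell u(y)|,\qquad \|u\|_s=\|u\|_{s,\mathbb R^p}.$$

### 7.2 Preliminary results

We use three standard facts. For the first two, see Triebel (1983) and Nikol'skii (1975). For the third, see Schmidt (1980, Chapter II).

**(F1)** If $\chi\in C_c^\infty$, then $\|\chi u\|_s\le C\|u\|_{s,Q}$ for a fixed large ball $Q$ around its support. The constant depends only on the size of the support and on bounds for the derivatives of $\chi$ up to order $\ell$. For noninteger $s'\le s$, the norm $\|\cdot\|_s$ dominates the ordinary Hölder norm of order $s'$.

**(F2)** (Jackson) A $\mathbb Z^p$-periodic function $u$ lies within $C2^{-is}\|u\|_s$, uniformly, of a trigonometric polynomial of degree at most $2^i$ in each variable.

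**(F3)** (Dirichlet) Given $m\ge1$ linear forms on $\mathbb R^p$, there are infinitely many $q\in\mathbb Z^p$ at which every form is within $|q|_\infty^{-p/m}$ of an integer.

Under Assumption B1, $\|f\|_{s,Q}\le Cf(z)$ on any ball $Q$ of fixed radius around $z$. By (F1), the local Hölder norms of $f$ of noninteger order at most $s$ obey the same bound.

Let $m=\lfloor p/s\rfloor+1$, and fix $\gamma\in(p/m,s)$. We can choose $a_1,\dots,a_m\in[0,1]^p$ such that

$$\max_{j\le m}|e^{2\pi\mathrm i\,q\cdot a_j}-1|\ge c|q|^{-\gamma}\qquad\text{for all }q\in\mathbb Z^p\setminus\{0\}.\tag{3}$$

Indeed, for independent uniform $a_j$, the inequality fails at a given $q$ with probability at most $c^m|q|^{-m\gamma}$. These probabilities sum to less than one when $c$ is small.

Let $a_{m+1},\dots,a_{m+p}$ be the coordinate vectors, and let $a_{k^*}=0$, noting that $k^*=m+p+1$. Write $S_ju=u(\cdot-a_j)$.

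**Lemma S.1.** *Suppose $u$ is continuous, has integral zero, and is supported in a ball of fixed radius. Then $u=\sum_{j<k^*}(S_j-I)g_j$, where $|g_j|\le C\|u\|_s$ and each $g_j$ is supported in a concentric ball of fixed radius.*

*Proof.* By translation, center the ball at zero. The periodization $\bar u=\sum_{z\in\mathbb Z^p}u(\cdot+z)$ has mean zero and satisfies $\|\bar u\|_s\le C\|u\|_s$. By (F2), $\bar u=\sum_{i\ge0}u_i$, where $u_i$ is a real trigonometric polynomial of mean zero and degree at most $2^i$, and $\|u_i\|_\infty\le C2^{-is}\|u\|_s$.

Fix $i$, and define

$$A=\prod_{j\le m}\Big(\frac1M\sum_{l=0}^{M-1}S_j^l\Big),\qquad M=\lceil C2^{i\gamma}\rceil .$$

At frequency $q$, the $j$th factor has a multiplier of modulus at most $\min\{1,\,2/(M|e^{2\pi\mathrm i q\cdot a_j}-1|)\}$. By (3), with $C$ large, $A$ multiplies each Fourier coefficient of $u_i$ by a number of modulus at most $1/2$. Since $A$ is also a contraction in the supremum norm,

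$$\|A^lu_i\|_\infty\le\min(1,C2^{ip-l})\|u_i\|_\infty .$$

Thus $g=\sum_{l\ge0}A^lu_i$ satisfies $(I-A)g=u_i$ and $\|g\|_\infty\le C(i+1)\|u_i\|_\infty$.

Telescoping each product of shifts gives $I-A=\sum_{j\le m}(S_j-I)A_j$, where each $A_j$ has norm at most $M$. Hence $u_i=\sum_{j\le m}(S_j-I)g_{ij}$ with

$$\|g_{ij}\|_\infty\le C(i+1)2^{i(\gamma-s)}\|u\|_s .$$

These bounds are summable in $i$. We obtain periodic functions $\bar g_j$, bounded by $C\|u\|_s$, with $\bar u=\sum_{j\le m}(S_j-I)\bar g_j$.

For $j\le m$, put $g_j=\bar g_j\mathbf 1_{[0,1)^p}$. The remainder $u-\sum_{j\le m}(S_j-I)g_j$ has zero periodization. It can therefore be written as a sum of boundedly many terms $r_z(\cdot-z)$, where the $r_z$ are supported in $[0,1)^p$, are bounded by $C\|u\|_s$, and sum to zero. So the remainder equals $\sum_z\{r_z(\cdot-z)-r_z\}$. Telescoping each term along a lattice path from $0$ to $z$ produces the remaining $p$ functions $g_j$. ∎

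### 7.3 Proof of Proposition 1

Under $\mathbb H_k$, the complier law at the cutoff is a coupling with at most $k$ effect values. This proves necessity.

For sufficiency, the couplings of $F_{0,x}$ and $F_{1,x}$ with at most $k$ effect values form a nonempty weakly compact set. A Borel set with compact sections admits a Borel selection (Kechris, 1995, Theorem 18.18), so we may choose such a coupling measurably in $x$. List its effect values as $\tau(x,1),\dots,\tau(x,k)$, allowing repetitions.

Define a law $\Pi_x$ for $(Y_0,Y_1,T,G)$ as follows. Compliers have mass $\pi(x)$ and follow the chosen coupling, with $G$ indexing the effect. Always-takers have $Y_1$ distributed according to the subprobability $P_x^-(\cdot\times\{1\})$. Never-takers have $Y_0$ distributed according to $P_x^+(\cdot\times\{0\})$. Both of these groups receive $G=1$ and effect $\tau(x,1)$.

Under $\Pi_x$, the treatment rules on the two sides of the cutoff generate $P_x^+$ and $P_x^-$. Let $\Lambda_x^\pm$ be the corresponding conditional laws of the latent variables given $(Y,D)$. On null sets, define them by $G=1$, effect $\tau(x,1)$, and $T=\mathrm a$ or $\mathrm n$ according as $D=1$ or $0$.

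Now draw $(Y,D,X,R)$ from the observed law, and draw the latent variables from $\Lambda_X^\pm(Y,D)$ according to the side of $R$. The observed law is unchanged. Markov kernels contract total variation, so the conditional law of the latent variables converges to $P_x^\pm\Lambda_x^\pm=\Pi_x$ from both sides. ∎

### 7.4 Proof of Proposition 2

Let the effect values be $t_0,\dots,t_p$. There is $w\neq0$ with $w\cdot(t_j-t_0)\in2\pi\mathbb Z$ for all $j$. If the differences span $\mathbb R^p$, take $2\pi$ times a dual basis vector. Otherwise take a vector orthogonal to all of them. Then $\varphi_1(qw)=e^{\mathrm iqw\cdot t_0}\varphi_0(qw)$ for every integer $q$. ∎

### 7.5 Proof of Theorem 1 and Corollary 1

Write $k=k^*$, and translate $f_1$ so that $\tau=0$. Measure outcomes in units of $L\le1$, to be chosen below, and keep the names $f_d$ for the rescaled densities. Put $\varepsilon=L^{\sigma}+b/L$ with $\sigma=\min(s,1)/2$. We take $\varepsilon$ small throughout.

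**Step 1: the densities are locally almost constant.** By B1 and (F1), on any ball $Q$ of fixed radius around $z$,

$$\|f_d-f_d(z)\|_{s,Q}\le C\varepsilon f_d(z).$$

The coupling in B2 now has $|\xi|\le\varepsilon$, where $\xi=Y_1-Y_0$. So the $f_1$-mass of the unit ball around $z$ lies between the $f_0$-masses of the concentric balls of radii $1-\varepsilon$ and $1+\varepsilon$. It follows that $|f_1(z)-f_0(z)|\le C\varepsilon f_0(z)$.

Let $\bar a=k^{-1}\sum_ja_j$ and $t_j=a_j-\bar a$, so that $\sum_jt_j=0$. The residual

$$u=f_1-\frac1k\sum_{j=1}^kf_0(\cdot-t_j)$$

satisfies $\|u\|_{s,Q}\le C\varepsilon f_0(z)$.

**Step 2: the residual splits into small pieces of integral zero.** Choose a nonnegative $\chi\in C_c^\infty$ whose translates $\chi_z=\chi(\cdot-z)$, $z\in\mathbb Z^p$, sum to one. Then $\int\chi=1$. The fundamental theorem of calculus gives $\chi*u=-\operatorname{div}V$, where

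$$V(y)=\int_0^1\mathbb E[\xi\,\chi(y-Y_0-v\xi)]\,dv-\frac1k\sum_jt_j\int_0^1(\chi*f_0)(y-vt_j)\,dv .$$

Near $z$, the field $V$ and its derivatives up to order $\ell+1$ are bounded by $C\varepsilon f_0(z)$. For the first term, this holds because $|\xi|\le\varepsilon$. In the second term, $\sum_jt_j=0$ lets us replace $f_0$ by $f_0-f_0(z)$.

Consequently $u=\sum_zu^z$, where

$$u^z=\chi_zu-\chi*(\chi_zu)-\operatorname{div}(\chi_zV).$$

Each $u^z$ has integral zero and is supported in a ball of fixed radius around $z$. By (F1), $\|u^z\|_s\le C\varepsilon f_0(z)$.

**Step 3: construction of the types.** Apply Lemma S.1 to each $u^z$ and add the results. The sums are locally finite, so

$$u=\sum_{j<k}(S_j-I)g_j,\qquad |g_j|\le C\varepsilon f_0 .$$

Define

$$\nu_j=\frac{f_0}{k}+g_j(\cdot-\bar a)\quad(j<k),\qquad \nu_k=\frac{f_0}{k}-\sum_{j<k}g_j(\cdot-\bar a).$$

These functions sum to $f_0$. Since $t_j+\bar a=a_j$ and $a_k=0$,

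$$\sum_j\nu_j(\cdot-t_j)=\frac1k\sum_jf_0(\cdot-t_j)+\sum_{j<k}(S_j-I)g_j=f_1 .$$

For $\varepsilon$ below a constant, every $\nu_j$ is at least $f_0/(2k)$. To achieve this, take $L=C_0b$ with $C_0$ large, and then take $b_0$ small. In the original units the effects are $\tau+bC_0t_j$. This proves Theorem 1.

By Proposition 1, the observed law in Corollary 1 belongs to the null, which proves the corollary. ∎

### 7.6 Proof of Theorem 2

**Step 1: construction of the pair.** Let $f_0(y)\propto(1+|y/\theta|^2)^{-(p+1)/2}$. Its derivatives of order $j$ are bounded by $C_j\theta^{-j}f_0$. For large $\theta$, it therefore satisfies B1 with a constant smaller than $K$.

Call a finite set $\Omega\subset\mathbb Q^p$ *lacunary* if its elements have norm at least $\max(1,1/b)$ and, in increasing order, each norm is at least twice the preceding one. List these sets as $\Omega_1,\Omega_2,\dots$, with each set appearing infinitely often.

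Let $Q_i$ be the cube of side $i$ centered at $y_i=(10^i,0,\dots,0)$. Choose smooth cutoffs $\chi_i$ equal to one on $Q_i$, supported within distance one of $Q_i$, and with derivative bounds independent of $i$. Define

$$V(y)=\epsilon f_0(y)\sum_i\chi_i(y)\sum_{w\in\Omega_i}\frac{w\sin(w\cdot y)}{|w|^{s+2}},\qquad f_1=f_0+\operatorname{div}V .$$

The term of $\operatorname{div}V$ with frequency $w$ has derivatives of order $j\le\ell$ bounded by $C\epsilon|w|^{j-s}f_0$. For any lacunary set, since $\ell>s$,

$$\sum_{w\in\Omega}|w|^{-s}\le C,\qquad\sum_{w\in\Omega}|w|^{-s}\min\{1,(|w||t|)^\ell\}\le C|t|^s .$$

Hence $|\operatorname{div}V|\le C\epsilon f_0$ and $|\Delta_t^\ell\operatorname{div}V|\le C\epsilon|t|^sf_0$. For a small fixed $\epsilon$, it follows that $f_1$ is a density satisfying B1.

Also $|V|\le C\epsilon bf_0$. Put $f_v=(1-v)f_0+vf_1$ for $v\in[0,1]$. The velocity field $-V/f_v$ is smooth, is supported on disjoint compact sets, and has speed at most $b$ for small $\epsilon$. The densities $f_v$ solve its continuity equation, so its flow carries $f_0$ to $f_1$, as in Moser (1965). Thus B2 holds.

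**Step 2: every short list of effects has near-resonances.** Suppose (1) holds with $k^*-1$ values. Write them as $t_0,\dots,t_{p+m'}$, where $m'=\lfloor p/s\rfloor$. We claim that there is a constant $C_*$, depending on these values, such that arbitrarily large rational $w$ satisfy

$$\max_j|e^{\mathrm iw\cdot(t_j-t_0)}-1|\le C_*|w|^{-s}.\tag{4}$$

By continuity, after doubling the constant, it suffices to find real $w$. If the differences $t_j-t_0$ do not span $\mathbb R^p$, take $w$ orthogonal to them.

Otherwise, relabel so that the first $p$ differences form a basis. For $q\in\mathbb Z^p$, define $w$ by $w\cdot(t_j-t_0)=2\pi q_j$ for $j=1,\dots,p$. Then $|w|\asymp|q|$, and the claim is immediate if $m'=0$. If $m'\ge1$, the remaining $m'$ phases are linear forms in $q$. The claim then follows from (F3), because $p/m'\ge s$.

**Step 3: contradiction.** Take a lacunary set $\Omega$ whose elements satisfy (4). Its size can be as large as we wish. Let $i\to\infty$ along the indices with $\Omega_i=\Omega$, and put

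$$\langle u\rangle_w=\frac{1}{i^pf_0(y_i)}\int_{Q_i}u(y)e^{-\mathrm iw\cdot y}\,dy .$$

Within any fixed distance of $Q_i$, we have $f_0/f_0(y_i)\to1$ and $\nabla f_0/f_0\to0$ uniformly. Hence, for $w\in\Omega$,

$$\langle f_0\rangle_w\to0,\qquad \langle f_1\rangle_w\to\epsilon|w|^{-s}/2 .$$

Since $0\le\nu_j\le f_0$, a fixed shift changes the integral only through a vanishing boundary term:

$$\langle\nu_j(\cdot-t_j)\rangle_w=e^{-\mathrm iw\cdot t_j}\langle\nu_j\rangle_w+o(1).$$

The two equations in (1) now give

$$\frac{\epsilon}{2}|w|^{-s}=\sum_j\big(e^{-\mathrm iw\cdot t_j}-e^{-\mathrm iw\cdot t_0}\big)\langle\nu_j\rangle_w+o(1).$$

By (4), $\sum_j|\langle\nu_j\rangle_w|\ge\epsilon/(2C_*)-o(1)$ for every $w\in\Omega$.

The exponentials indexed by $\Omega$ are asymptotically orthonormal on $Q_i$. Bessel's inequality therefore gives $\sum_{w\in\Omega}|\langle\nu_j\rangle_w|^2\le1+o(1)$ for each $j$. By Cauchy–Schwarz, $|\Omega|\,\epsilon^2/(4C_*^2)\le(k^*)^2$. This fails when $\Omega$ is large. ∎

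### 7.7 Proof of Theorem 3

Part (i) follows from Theorem 1, because the alternative belongs to $\mathcal M_k$. Below, $F_d$ denotes a distribution function.

#### 7.7.1 Part (ii)

Fix $(f_0,f_1)\in\mathcal A_s(b)$ with $b$ small, and translate so that $\tau=0$. Put $\lambda=\pi/(4b)$. For $w\in[\lambda,2\lambda]$, let $L=2\pi/w$, so that $L\in[4b,8b]$. We construct a two-type pair for each $w$ and then mix over $w$.

**Step 1: a two-type pair.** Fix a probability density $\psi\in C_c^\infty(-1,1)$ with distribution function $\Psi$, and put $\zeta(t)=\mathbf 1(t>0)-\Psi(t)$. For either density $f$, with distribution function $F$,

$$F(y)=(\psi*F)(y)+\int\zeta(t)f(y-t)\,dt .$$

Replace the integral by its midpoint sum, and define

$$\tilde F(y)=(\psi*F)(y)+L\sum_{t\in L(\mathbb Z+1/2)}\zeta(t)f(y-t),\qquad \tilde f(y)=\frac{\tilde F(y+L/2)-\tilde F(y-L/2)}{L}.$$

The jump of $\zeta$ lies on a cell boundary. On each cell, the integrand has Hölder norm at most $Cf(y)$ of order $s'=\min(s,3/2)>1$. Therefore $|\tilde F-F|\le CL^{s'}f$. Set

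$$\nu_+(y)=\frac{\tilde F_0(y+L/2)-\tilde F_1(y)}{L},\qquad\nu_-(y)=\frac{\tilde F_1(y)-\tilde F_0(y-L/2)}{L}.$$

Assumption B2 gives $F_0(y-b)\le F_1(y)\le F_0(y+b)$, which with B1 implies $f_1\le Cf_0$. Hence $\nu_\pm\ge\{1/(4K)-CL^{s'-1}\}f_0\ge0$ for small $b$. Direct substitution shows that

$$\nu_++\nu_-=\tilde f_0,\qquad \nu_+(\cdot-L/2)+\nu_-(\cdot+L/2)=\tilde f_1 .$$

Put $\psi_L(t)=\{\Psi(t+L/2)-\Psi(t-L/2)\}/L$. Summation by parts gives

$$e_w(y):=f(y)-\tilde f(y)=L\sum_{j\in\mathbb Z}\psi_L(jL)f(y-jL)-\int\psi_L(t)f(y-t)\,dt.\tag{5}$$

Since $L\sum_j\psi_L(jL)=1$, we have $\int e_w=0$. So $\tilde f_0$ and $\tilde f_1$ are densities, and $N(\tilde f_0,\tilde f_1)\le2$.

**Step 2: the errors are small and nearly orthogonal.** Write $\langle u,v\rangle=\int u\bar v/f$, with norm $\|\cdot\|$. Let $w$ and $w'$ be independent and uniform on $[\lambda,2\lambda]$. We show that

$$\mathbb E\|e_w\|^2\le C\lambda^{-2s-1},\qquad\mathbb E|\langle e_w,e_{w'}\rangle|\le C\lambda^{-2s-3/2}.\tag{6}$$

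Let $\Gamma(y,\xi)=\int\psi(y-z)f(z)e^{-\mathrm i\xi z}\,dz$. A function $u$ with fixed compact support has Fourier transform bounded by $C\|u\|_s|\xi|^{-s}$, as one sees by taking an $\ell$th difference with step $\pi/|\xi|$. Moreover, $\psi_L-\psi$ and each of its derivatives are $O(L^2)$. Since $s>1$, Poisson summation applies to (5) and gives

$$e_w(y)=\sum_{q\neq0}e^{\mathrm iqwy}\,\Gamma(y,qw)+O\big(\lambda^{-s-2}f(y)\big).\tag{7}$$

Put $M(\xi)^2=\int\{|\Gamma(y,\xi)|^2+|\partial_y\Gamma(y,\xi)|^2\}/f(y)\,dy$. By (F1), the functions $\psi(y-\cdot)f$ and $\psi'(y-\cdot)f$ have $\|\cdot\|_s$-norm at most $Cf(y)$. Apply Plancherel's identity to their $\ell$th differences with step $\pi/(2\Xi)$, and integrate over $y$. For $\Xi\ge2$, this yields

$$\int_{\Xi\le|\xi|\le2\Xi}M(\xi)^2\,d\xi\le C\Xi^{-2s},\qquad\text{and hence}\qquad \mathbb E\,M(qw)^2\le C(|q|\lambda)^{-2s-1}.$$

Minkowski's inequality in (7) proves the first bound in (6).

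For the second bound, integrate by parts once and use $|f'|\le Cf$. The boundary terms vanish because $|\Gamma|\le Cf$ and $f\to0$ at infinity. We obtain

$$\Big|\int e^{\mathrm i(\xi-\xi')y}\,\frac{\Gamma(y,\xi)\overline{\Gamma(y,\xi')}}{f(y)}\,dy\Big|\le CM(\xi)M(\xi')\min\{1,|\xi-\xi'|^{-1}\}.$$

For nonzero $q$ and $q'$, we have $\mathbb E\min\{1,|qw-q'w'|^{-2}\}\le4/\lambda$. By Cauchy–Schwarz and independence, the $(q,q')$ term of $\langle e_w,e_{w'}\rangle$ has expected modulus at most

$$C|qq'|^{-s-1/2}\lambda^{-2s-3/2}.$$

This is summable over $(q,q')$. The remainder in (7) contributes $O(\lambda^{-2s-5/2})$, so (6) holds.

**Step 3: the mixture.** We use the second moment method (Ingster and Suslina, 2003). Let $e_{d,w}=f_d-\tilde f_d$, with norms and inner products weighted by $1/f_d$. Put $\rho=C_1\lambda^{-s-1/2}$. By (6) and Markov's inequality, for large $C_1$ the set

$$\mathcal G=\{w:\ \|e_{0,w}\|^2+\|e_{1,w}\|^2\le\rho^2\}$$

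has probability at least $1/2$.

For $w\in\mathcal G$, let $P^w$ give $Y$ the conditional density $f_D-(1-|R|/\rho)_+\,e_{D,w}$. This is a convex combination of $f_D$ and $\tilde f_D$. It is 1-Lipschitz in $R$ on each side, because $\|e_{d,w}\|_{L^1}\le\|e_{d,w}\|\le\rho$. Its limits at the cutoff are $\tilde f_0$ and $\tilde f_1$. Hence $P^w\in\mathcal M_2$.

Mix the $n$-fold products of $P^w$ over $w$ uniform on $\mathcal G$. Let $Z=\sum_d\langle e_{d,w},e_{d,w'}\rangle$ for independent $w,w'\in\mathcal G$. Then $|Z|\le\rho^2$, and (6) gives $\mathbb E|Z|\le C\rho^2\lambda^{-1/2}$. The chi-square divergence of the mixture from $P_{f_0,f_1}^{\otimes n}$ equals

$$\mathbb E(1+\rho Z/6)^n-1\le n\rho\,e^{n\rho^3}\,\mathbb E|Z|\le Cn\rho^3e^{n\rho^3}\lambda^{-1/2}.$$

For $b=cb_n$, we have $n\rho^3=C_2\,c^{3s+3/2}\log n$ and $\log\lambda\sim2\log n/(6s+3)$. If $c$ is small, the divergence tends to zero uniformly over $\mathcal A_s(b)$. Every level-$\alpha$ test therefore has power at most $\alpha+o(1)$. The trivial randomized test has power $\alpha$, which completes part (ii).

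#### 7.7.2 Part (iii)

Write $J=|\varphi_1|-|\varphi_0|$. Throughout, $\lambda\asymp1/b_n$, so that $n\delta^3\asymp\log n$.

**Step 1: size.** Under $\mathcal M_2$, let $L\ge0$ be the gap between the two effect values. If $L\le2\pi/\lambda$, comparison with a shift by their midpoint gives $J(1)\le L/2\le\pi/\lambda$. If $L>2\pi/\lambda$, some multiple of $2\pi/L$ lies in $[\lambda,2\lambda]$, and $J$ vanishes there.

In either case, for large $\lambda$, rejection requires an estimation error of at least $\kappa\delta$ at one nonrandom frequency. Each $\hat\varphi_d(w)$ has bias at most $h=\kappa\delta/8$ and variance at most $2/(nh)$. By Chebyshev's inequality, the size is $O(1/(n\delta^3))$, which tends to zero.

**Step 2: a detectable alternative.** Let $f_0$ be a centered logistic density, with scale large enough that B1 holds with a constant smaller than $K$. Its characteristic function is positive and decays exponentially. With $\phi$ the standard normal density, put $f_1=f_0+H_1'+H_2'$, where

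$$H_1(y)=-\frac{4\pi e^{1/2}}{\lambda}\phi'(y),\qquad H_2(y)=\epsilon\lambda^{-s-1}\operatorname{Re}\exp\Big\{-\frac{y^2}{2}+\mathrm i\lambda\Big(y+\frac{y^2}{2}\Big)\Big\}.$$

The Gaussian envelope gives $|H_1^{(j)}|\le Cf_0/\lambda$ and $|H_2^{(j)}|\le C\epsilon\lambda^{j-s-1}f_0$ for $j\le\ell+1$. In particular,

$$|\Delta_t^\ell H_2'|\le C\epsilon\lambda^{-s}\min(1,|\lambda t|^\ell)f_0\le C\epsilon|t|^sf_0 .$$

For a small fixed $\epsilon$ and large $\lambda$, it follows that $f_1$ is a density satisfying B1. Also $|F_1-F_0|\le Cf_0/\lambda$, so by B1 the two quantile functions differ by at most $C_3/\lambda$. With $\lambda=C_3/b$, the pair belongs to $\mathcal A_s(b)$.

The Fourier transform of $H_1'$ is $4\pi e^{1/2}\lambda^{-1}w^2e^{-w^2/2}$. The transform of $H_2'$ is a sum of two Gaussian integrals, with moduli

$$\frac{\sqrt{2\pi}}{2}\,\epsilon|w|\lambda^{-s-1}(1+\lambda^2)^{-1/4}\exp\Big\{-\frac{(w\mp\lambda)^2}{2(1+\lambda^2)}\Big\}.$$

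At $w=1$, these formulas give $J(1)=4\pi/\lambda+o(1/\lambda)$.

On $[\lambda,2\lambda]$, the two exponential factors differ by at least $e^{-1/2}-e^{-1}$, so the transform of $H_2'$ has modulus at least $\epsilon\delta/4$. Both $\varphi_0$ and the transform of $H_1'$ are exponentially small there. Taking $\kappa=\epsilon/10$, we obtain $J\ge2\kappa\delta$ throughout $[\lambda,2\lambda]$ for large $\lambda$.

**Step 3: power.** Under $P_{f_0,f_1}$, the estimators $\hat\varphi_d(w)$ are unbiased. Bernstein's inequality gives

$$\mathbb P\{|\hat\varphi_d(w)-\varphi_d(w)|>\kappa\delta/4\}\le4\exp(-c\,n\delta^3).$$

Apply this at $w=1$ and on a grid of mesh $1/n$ in $[\lambda,2\lambda]$. For large $n$, this involves at most $n^2$ points. The Lipschitz constant of $\hat\varphi_d$ has expectation at most $\mathbb E|Y_d|=O(1)$, so the error between grid points is $O_p(1/n)=o_p(\delta)$.

For $b=Cb_n$, we have $n\delta^3=(C/C_3)^{3s+3/2}\log n$. If $C$ is large, the union bound tends to zero. Both inequalities in (2) then hold with probability tending to one. ∎
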